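# Data-Dependent Bin Intervals for Polynomial Histograms: The Minimum IMSE and Its Dependence on the Order

Claude

*Autonomous unpublished manuscript*

## Abstract

The polynomial histogram of order $k\ge1$ matches the sample moments up to order $k$ on each bin. We find its asymptotic minimum integrated mean squared error (IMSE) over all choices of bin intervals, including those that depend on the sample, and we give a data-based choice that attains it. The density is assumed bounded, with $k+1$ derivatives off an unknown finite set and a finite weighted roughness. The minimum is $\rho_k$ times that of the best nonrandom bins, where $0<\rho_k<1$ does not depend on the density. We also determine the dependence on the order: $1-\rho_k\sim Ak^{-2/3}$ as $k\to\infty$. The constant $A$ is expressed through a last-passage problem for fractional Brownian motions of index $1/4$.

KEY WORDS: Polynomial histogram, local moment method, IMSE, data-dependent bins, Legendre polynomials, last-passage percolation.

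## 1 Introduction

Sagae and Scott (1997) estimate a density $f$ by fitting, on each bin, the polynomial of degree $k$ that reproduces the local sample moments. Put $r=k+1$ and $R(g)=\int g^2$. For bins of a common width, their Theorems 1 and 2 and Corollary 3 give the minimum asymptotic IMSE

$$\mathrm{IMSE}^*=C_k\,R(f^{(r)})^{1/(2r+1)}\,n^{-2r/(2r+1)},\tag{1}$$

where

$$C_k=(r+\tfrac12)(2\beta_k)^{1/(2r+1)},\qquad \beta_k=\frac{(r!)^2}{(2r+1)\{(2r)!\}^2}.$$

In this paper we keep their estimator and allow any bin intervals. We show that $R(f^{(r)})^{1/(2r+1)}$ can be replaced by the smaller quantity $\rho_kJ(f)$, where

$$J(f)=\int\{f^{2r}(f^{(r)})^2\}^{1/(2r+1)}\,dx,$$

and that no rule for choosing the bins does better. The functional $J$ comes from adapting the widths to $f$. The factor $\rho_k$ comes from adapting the edges to the sampling noise.

The hardest question is how $\rho_k$ depends on the order. In units of one bin width, moving an edge by $d$ changes the noise energy by a random amount of size $r^{1/2}d^{1/4}$, while shortening a bin by $d$ costs $rd$. These balance at $d=r^{-2/3}$. We turn this balance into an exact asymptotic law.

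The closest earlier result is that of Kogure (1987), who found the infimum of the IMSE of the ordinary histogram over nonrandom partitions. Local moment and binned estimators were developed by Minnotte (1998), Papkov and Scott (2010), and Jing, Koch and Naito (2012), all for prescribed bins. Data-based partitions are studied by Kanazawa (1992), Rozenholc, Mildenberger and Gather (2010), and Simensen, Christensen and Hjort (2025) for histograms, and by Willett and Nowak (2007) for piecewise polynomials. These papers give rates or risk bounds. Our results differ in four ways:

(i) the infimum is over all partitions and is taken after the sample is seen;

(ii) it is strictly below the optimum for nonrandom partitions whenever $J(f)>0$, and it is attained without knowledge of $f$;

(iii) jumps and cusps at unknown points are allowed, where equal bins can lose the rate in (1);

(iv) the gain is determined asymptotically as a function of the order.

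Several tools are borrowed. Lifshits and Setterqvist (2015) define a minimal Brownian energy per unit time for taut strings, and our constant is of the same kind. Our last-passage problem is a fractional analogue of that of Glynn and Whitt (1991). Lemma 5 uses the interpolation method of Chatterjee (2005) and Nourdin, Peccati and Viens (2014). Graded meshes, hold-out selection and minimum distance fitting are standard devices.

Section 2 gives the definitions and the bin selection rule. Section 3 contains the theorems and proofs, Section 4 gives examples, and Section 5 discusses the scope of the results.

## 2 Notation and Definitions

Let $X_1,\dots,X_n$ be independent with density $f$, distribution function $F$ and empirical distribution function $F_n$. Throughout, $k\ge1$ and

$$\alpha=\frac{2r}{2r+1},\qquad h_n=n^{-1/(2r+1)},\qquad\text{so that}\quad n^\alpha=nh_n=h_n^{-2r}.$$

**Assumption A.** The density $f$ is bounded on $\mathbb R$. There are a finite set $\Sigma$ and $\theta\in[0,1)$ such that $f^{(k)}$ is locally absolutely continuous off $\Sigma$ and

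$$\int\omega^{2r}(f^{(r)})^2<\infty,\qquad \omega(x)=\min\{1,\operatorname{dist}(x,\Sigma)\}^\theta .$$

The setting of (1) is the case $\theta=0$, with $\Sigma$ the set of finite end points of the support interval. Since $\int f/\omega<\infty$, Hölder's inequality gives $J(f)<\infty$.

A *mesh* $\pi$ is a locally finite partition of the line, or of an interval, into bounded bins $(a,b]$. On each bin $I$, the polynomial histogram $\hat f_\pi$ is the polynomial of degree at most $k$ with

$$\int_Ix^i\hat f_\pi(x)\,dx=\int_Ix^i\,dF_n(x),\qquad 0\le i\le k.$$

Write $\mathrm{ISE}(\pi)=\|\hat f_\pi-f\|^2$, where $\|\cdot\|$ is the $L^2$ norm.

Let $P_I$ be the orthogonal projection onto polynomials of degree at most $k$ on $I$, extended by zero, and let $P_\pi=\sum_{I\in\pi}P_I$. Let $K_I$ be the diagonal of the kernel of $P_I$. With $q_i$ the orthonormal Legendre polynomials on $[0,1]$, put

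$$K=\sum_{i\le k}q_i^2,\qquad \tau(u)=\int_0^uK(x)\,dx.$$

Then $K$ is symmetric about $1/2$, $1\le K\le r^2$, and $\tau(1)=r$.

For $I=(a,a+t]$ and a right-continuous function $w$, let $w_I(x)=w(a+tx)-w(a)$ on $[0,1]$, and define

$$\chi_w(I)=\frac1t\sum_{i\le k}\Big\{q_i(1)w_I(1)-\int_0^1q_i'\,w_I\Big\}^2.\tag{2}$$

This is the squared norm of the projection of $dw$. Bessel's inequality, and the bound $(2r)^{3/2}\|w_I\|_\infty$ for each brace, give

$$\chi_w(I\cup I')\le\chi_w(I)+\chi_w(I')\quad(I,I'\text{ adjacent}),\qquad \chi_w(I)\le\frac{8r^4\|w_I\|_\infty^2}{|I|}.\tag{3}$$

For $I\in\pi$ we have

$$\int_I(\hat f_\pi-f)^2=\|f-P_If\|_I^2+\chi_{F_n-F}(I),\qquad nE\chi_{F_n-F}(I)=\int_IK_If-\|P_If\|^2.\tag{4}$$

By Taylor's formula, $\|g-P_Ig\|_I\le|I|^r\|g^{(r)}\|_I$. If $g^{(r)}$ is a constant $v$, then $\|g-P_Ig\|_I^2=\beta_kv^2|I|^{2r+1}$. Infima over meshes may be taken over rational edges, so they are measurable.

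**The constants.** Let $W$ be Brownian motion and $\chi=\chi_W$. Each $\chi(I)$ is chi-squared with $r$ degrees of freedom, and the law of the process $\chi$ is invariant under affine changes of the line. Define

$$G(T)=\inf_\pi\sum_{I\in\pi}\{\tfrac12|I|^{2r+1}+\chi(I)\},\qquad \gamma=\inf_{T>0}\frac{EG(T)}T,\qquad\rho_k=\frac{\gamma}{r+1/2},$$

where $\pi$ ranges over meshes of $(0,T]$. Define $G^-(T)$ in the same way, but omit $\chi(I)$ for the first and last bins.

Let $B_1,B_2,\dots$ be independent centered continuous Gaussian processes with $B_j(0)=0$ and $E\{B_j(y)-B_j(y')\}^2=|y-y'|^{1/2}$. Define

$$L_N=E\max_{0\le y_1\le\dots\le y_N\le N}\sum_{j=1}^NB_j(y_j),\qquad\mu=\sup_N\frac{L_N}N.$$

**The bin selection rule.** For $T\ge1$ let $m=\lceil1/(Th_n)\rceil$. The *blocks* are the intervals with edges $\lfloor nj/m\rfloor/n$, $j\in\mathbb Z$. For fixed $T$, their lengths are uniformly asymptotic to $Th_n$.

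Given a finite set $\Sigma'\subset n^{-1}\mathbb Z$ and $\theta,\delta\in(0,1)$, call a block *singular* if it is within distance $\delta$ of $\Sigma'$, and *regular* otherwise. Put

$$z_0=\lceil n^{1-\alpha/\theta}\rceil/n,\qquad z_{j+1}=z_j+\lceil nh_nz_j^\theta\rceil/n .$$

The *graded mesh* is obtained by cutting the singular blocks at the points $\xi\pm z_j$ with $\xi\in\Sigma'$ and $z_j\le3\delta$. The rule has three steps.

1. From the first $\lfloor n/2\rfloor$ observations, compute polynomial histograms of order $k+1$ and truncate their values to $[0,\log n]$. Do this for all graded meshes with $T\in\{1,\dots,n\}$, $\delta$ and $1-\theta$ in $\{1/2,\dots,1/n\}$, $\Sigma'\subset[-n,n]$ and $|\Sigma'|\le\log n$.
2. Let $\tilde f$ be the candidate $g$ that minimizes $\|g\|^2-2\int g\,dF_n'$, where $F_n'$ is the empirical distribution of the remaining observations.
3. Let $\Pi_n$ be the set of meshes whose edges lie in $n^{-1}\mathbb Z$ and include the integers. Choose $\hat\pi\in\Pi_n$ to minimize $\|\hat f_\pi-\tilde f\|$, where $\hat f_\pi$ has order $k$ and uses the whole sample.

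Step 3 is a finite problem on each unit interval that contains data.

## 3 Theoretical Properties of Polynomial Histograms with Free Bin Intervals

**Theorem 1:** *Fix $k\ge1$ and suppose that Assumption A holds. As $n\to\infty$,*

$$n^\alpha\inf_\pi\mathrm{ISE}(\pi)\to\rho_kC_kJ(f)\quad\text{in mean},\tag{5}$$

*whereas over nonrandom meshes*

$$n^\alpha\inf_\pi E\,\mathrm{ISE}(\pi)\to C_kJ(f).\tag{6}$$

**Theorem 2:** *Under the same conditions, $n^\alpha\,\mathrm{ISE}(\hat\pi)\to\rho_kC_kJ(f)$ in mean.*

**Theorem 3:** *For every $k\ge1$ we have $0<\rho_k<1$. For every $s\in(0,1)$,*

$$\rho_k\le\Big[1-\frac1{\pi r}\,\tau\Big(\frac{4s}{(1+s)^2}\Big)^{1/2}\Big]^{\alpha}\Big[\frac{(1+s)^{2r+1}+(1-s)^{2r+1}}2\Big]^{1-\alpha}.\tag{7}$$

*Moreover, $0<\mu<\infty$ and*

$$\lim_{k\to\infty}k^{2/3}(1-\rho_k)=A=\frac{3\mu^{4/3}}{(2\pi^2)^{1/3}}.\tag{8}$$

We first establish five lemmas. Constants are absolute in Lemmas 1, 4 and 5 and in the proof of Theorem 3. Elsewhere they may depend on $k$ and $f$.

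**Lemma 1:** *(a) $EG(T)\le(r+\frac12)(T+1)$, and $EG(T)/T\to\gamma$ as $T\to\infty$.*

*(b) $EG^-(T)\le\gamma T$ for all $T$, and $EG^-(T)\ge EG(T)-Cr^4\log T$ for $T\ge6$.*

*(c) $L_N/N\to\mu\in(0,\infty)$.*

**Proof of Lemma 1:** (a) Use $\lceil T\rceil$ equal bins for the bound. Joining meshes shows that $EG$ is subadditive, which gives the limit.

(b) Restricting a mesh of $(0,mT]$ to $m$ consecutive windows gives $EG(mT)\ge mEG^-(T)$. This proves the first claim.

For the second, take a mesh of $(0,T]$ and suppose that it has an edge in $[1,T-1]$. Let $x$ be the smallest such edge. Replace the bins to its left by the two halves of $(0,x]$. The old bin ending at $x$ had length $t\ge x-1$, and $2^{-2r}x^{2r+1}\le t^{2r+1}+1$ by convexity. So the sum of the length terms rises by at most $1/2$. Do the same at the right end.

If there is no such edge, use the two halves of $(0,T]$ and the inequality $2^{-2r}T^{2r+1}\le(T-2)^{2r+1}$. In both cases $G\le G^-+1+M+M'$, where $M$ and $M'$ have the law of

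$$\sup_{1\le x\le T}\{\chi((0,x/2])+\chi((x/2,x])\}.$$

By (3) and scaling, each dyadic range of $x$ contributes at most $Cr^4$ to $EM$.

(c) The processes $B_j$ have stationary increments and mean zero, so $L_N$ is superadditive. Hence $L_N/N\to\mu\ge L_1>0$.

To bound $\mu$, round all $y_j$ down to $2^m\mathbb Z$, for each $m\in\mathbb Z$. For large $m$ the result is zero. Passing from level $m+1$ to level $m$ changes the sum by a Gaussian variable of variance at most $N2^{m/2}$. There are $\binom{N+\lfloor N2^{-m}\rfloor}{N}$ rounded sequences, and the logarithm of this number is at most $CN(1+|m|)\min(1,2^{-m})$. Therefore

$$L_N\le CN\sum_{m\in\mathbb Z}2^{m/4}\{(1+|m|)\min(1,2^{-m})\}^{1/2}\le C'N.\qquad\square$$

For functions $g,w$ on $[0,1]$, let

$$\Phi(g,w)=\inf_\pi\sum_{I\in\pi}\{\|g-P_Ig\|_I^2+\chi_w(I)\}.$$

Let $\Phi^-$ omit $\chi_w$ for the first and last bins.

**Lemma 2:** *Suppose that $g_n\to g=vt^r/r!$ in $L^2$, and that $w_n\to w$ uniformly with $w$ continuous. Then $\Phi(g_n,w_n)\to\Phi(g,w)$, and likewise for $\Phi^-$. This remains true if the edges at stage $n$ are restricted to a grid that contains $0$ and $1$ and has spacing tending to zero.*

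**Proof of Lemma 2:** By (2), the cost of a bin converges whenever its end points converge to distinct limits. Approximating a fixed mesh gives the upper bound.

For the lower bound, take nearly optimal meshes and fix $\epsilon>0$. Repeatedly merge two adjacent interior bins if both are shorter than $\epsilon$. By (3), the $\chi$ terms do not increase. The merged bins are shorter than $2\epsilon$, so their total squared bias is at most $2\|g_n-g\|^2+2\beta_kv^2(2\epsilon)^{2r}$.

The number of bins is now bounded in terms of $\epsilon$. Pass to a subsequence along which the edges converge, and discard the nonnegative costs of bins that shrink to points. The remaining bins converge to a mesh, and each interior bin of the limit is a limit of interior bins. Let $\epsilon\to0$. $\square$

**Lemma 3:** *Under Assumption A, increase $\theta$ so that $\alpha<\theta<1$, and form $\Sigma'$ by rounding $\Sigma$ to $n^{-1}\mathbb Z$. Fix $T\ge1$ and a small $\delta>0$. On the graded mesh, the polynomial histogram of order $k$ or $k+1$, based on $n$ or $\lfloor n/2\rfloor$ observations, has IMSE at most $\{\varepsilon(\delta)+o(1)\}n^{-\alpha}$ over the singular blocks. Here $\varepsilon(\delta)\to0$ as $\delta\to0$, and $\varepsilon$ does not depend on $T$.*

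**Proof of Lemma 3:** Increasing $\theta$ preserves Assumption A. We have $nz_0\to\infty$, $z_0=o(n^{-\alpha})$ and

$$h_nz_j^\theta\le z_{j+1}-z_j\le2h_nz_j^\theta .$$

The bins within $z_0$ of $\Sigma'$ have total squared bias $O(z_0)$, because $f$ is bounded. Every other bin of a singular block satisfies $|I|\le4h_n\inf_I\omega$. These bins have total squared bias at most

$$Ch_n^{2r}\int_{\operatorname{dist}(x,\Sigma)<2\delta}\omega^{2r}(f^{(r)})^2 .$$

A range $[z,2z)$ contains at most $1+z^{1-\theta}/h_n$ of the $z_j$. So the singular blocks contain $O(\log n+\delta^{1-\theta}/h_n)$ bins. By (4), each has integrated variance $O(1/n)$. $\square$

The next lemma describes the effect of moving edges. Write $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm, and put $\kappa=8\sqrt2/\pi$ and $\eta=r^{-1/20}$.

**Lemma 4:** *(a) Uniformly in $u\in[0,1]$, $\tau(u)=(2r/\pi)\arcsin\sqrt u+O(\log^2r)$.*

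*(b) For $a<x<x'<b$,*

$$\|P_{(a,x]}+P_{(x,b]}-P_{(a,x']}-P_{(x',b]}\|_{HS}^2=2\tau\Big(\frac{(x'-x)(b-a)}{(x'-a)(b-x)}\Big).$$

*(c) Let $\pi$ and $\pi'$ be meshes of the same interval, with edges $x_0+j-y_j$ and $x_0+j-y_j'$ for $0\le j\le N$, where all $y_j,y_j'\in[0,\eta]$. As $r\to\infty$, uniformly over such pairs,*

$$2\|P_\pi-P_{\pi'}\|_{HS}^2=\{1+o(1)\}\,\kappa r\sum_j|y_j-y_j'|^{1/2}+O(N\log^3r).$$

**Proof of Lemma 4:** (a) By Szegő (1975, Theorem 8.21.13), the classical Legendre polynomial $\mathrm P_i$ satisfies

$$\mathrm P_i(\cos\vartheta)=\Big(\frac2{\pi i\sin\vartheta}\Big)^{1/2}\Big\{\cos\big((i+\tfrac12)\vartheta-\tfrac\pi4\big)+O\Big(\frac1{i\sin\vartheta}\Big)\Big\}$$

uniformly for $1/i\le\vartheta\le\pi-1/i$. Use $|\mathrm P_i|\le1$ outside this range, and substitute $x=\sin^2(\vartheta/2)$. For $i\ge1$ this gives

$$\int_0^uq_i^2=\frac2\pi\arcsin\sqrt u+O\Big(\frac{\log(i+1)}i\Big).$$

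Now sum over $i$.

(b) If $I'\subset I$, the restriction to $I'$ of a polynomial on $I$ is fixed by $P_{I'}$. Hence $\operatorname{tr}(P_IP_{I'})=\int_{I'}K_I$, and for $t<t'$,

$$\|P_{(0,t]}-P_{(0,t']}\|_{HS}^2=2\tau(1-t/t').\tag{9}$$

We reduce (b) to (9). Take $(a,b]=(0,1]$ and $t=x/(1-x)$. For $\psi\in C_c^\infty(0,\infty)$ put $\phi(x)=(1-x)^{2r-1}\psi(t)$. The classical identity of Bol (1949), which can be checked on powers of $1+t$, states that

$$\phi^{(2r)}(x)=(1-x)^{-2r-1}\psi^{(2r)}(t).$$

Integration by parts then gives $\|\phi^{(r)}\|=\|\psi^{(r)}\|$. So $\psi^{(r)}\mapsto\phi^{(r)}$ extends to a unitary map from $L^2(0,\infty)$ onto the orthogonal complement, in $L^2(0,1)$, of the polynomials of degree at most $k$.

The function $\psi$ vanishes near $t$ exactly when $\phi$ vanishes near $x$. Take orthogonal complements of the corresponding spaces of $r$-th derivatives. This shows that the map carries $P_{(0,t]}$ to $P_{(0,x]}+P_{(x,1]}-P_{(0,1]}$. Apply (9).

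(c) Move the interior edges one at a time, so that $P_\pi-P_{\pi'}=\sum_j\Delta_j$. Put $d_j=|y_j-y_j'|$. All intermediate bins have length $1+O(\eta)$, so (a) and (b) give

$$2\|\Delta_j\|_{HS}^2=\{1+O(\eta)\}\kappa r\sqrt{d_j}+O(\log^2r).$$

Let $E_j$ be the unit interval centered at $x_0+j$. For $S\subset I'\subset I$, the reproducing property gives

$$\|(P_{I'}-P_I)1_S\|_{HS}^2=\int_S(K_{I'}-K_I).$$

Apply this on each side of $E_j$. Each integral is a difference of two values of $\tau$ whose arguments are near $1/2$ and differ by $O(d_j)$. By (a),

$$\|\Delta_j1_{E_j^c}\|_{HS}^2\le C(rd_j+\log^2r).$$

The operators $\Delta_j1_{E_j}$ are mutually orthogonal in the Hilbert–Schmidt inner product. The operators $\Delta_j1_{E_j^c}$ are orthogonal when their indices differ by at least three. Therefore

$$\|P_\pi-P_{\pi'}\|_{HS}=\Big\{\sum_j\|\Delta_j\|_{HS}^2-O(\mathcal E)\Big\}^{1/2}+O(\mathcal E^{1/2}),\qquad \mathcal E=r\sqrt\eta\sum_j\sqrt{d_j}+N\log^2r .$$

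Square this and use $2uv\le u^2/\log r+v^2\log r$. $\square$

**Lemma 5:** *Let $P_1,\dots,P_M$, $M\ge2$, be orthogonal projections of rank at most $V$, and let $\zeta$ be a standard Gaussian vector. Put $Z_a=\|P_a\zeta\|^2-\operatorname{tr}P_a$. Let $(\Gamma_a)$ be centered Gaussian with $E\Gamma_a\Gamma_b=2\operatorname{tr}(P_aP_b)$. For any constants $m_a$,*

$$\big|E\max_a(m_a-Z_a)-E\max_a(m_a-\Gamma_a)\big|\le C\{V^{1/4}(\log M)^{3/4}+\log M\}.$$

**Proof of Lemma 5:** Take $\Gamma$ independent of $\zeta$, and let $\Psi(x)=\nu^{-1}\log\sum_ae^{\nu x_a}$. Then $0\le\Psi(x)-\max_ax_a\le\nu^{-1}\log M$ and $\sum_{a,b}|\partial_{ab}\Psi|\le2\nu$.

Gaussian integration by parts gives $E\{Z_a\varphi(\zeta)\}=E\langle P_a\zeta,\nabla\varphi(\zeta)\rangle$. Hence

$$\frac d{dt}E\Psi(m-\sqrt t\,Z-\sqrt{1-t}\,\Gamma)=\sum_{a,b}E(\partial_{ab}\Psi\cdot U_{ab}),\qquad U_{ab}=\langle P_a\zeta,P_b\zeta\rangle-\operatorname{tr}(P_aP_b).$$

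Each $U_{ab}$ is a centered quadratic form whose matrix has norm at most $1$ and squared Hilbert–Schmidt norm at most $V$. So $\log Ee^{tU_{ab}}\le2t^2V$ for $|t|\le1/4$, and

$$E\max_{a,b}|U_{ab}|\le C\{(V\log M)^{1/2}+\log M\}.$$

The difference in the lemma is at most $2\nu E\max|U_{ab}|+\nu^{-1}\log M$. Minimize over $\nu$. $\square$

We now turn to the theorems.

**Proof of Theorem 1:** Put $\Lambda=\rho_kC_kJ(f)$ and

$$D_n=n^\alpha\inf_\pi\mathrm{ISE}(\pi),\qquad D_n'=n^\alpha\min_{\pi\in\Pi_n}\mathrm{ISE}(\pi).$$

We show that both converge to $\Lambda$ in mean.

Fix $T\ge1$, and let $Q=(a,a+\ell]$ be the block containing $x$. Let $Y_n(x)$ be $n$ times the minimum of $\int_Q(\hat f_\pi-f)^2$ over meshes of $Q$ with edges in $n^{-1}\mathbb Z$. Define $Y_n^-(x)$ by taking the infimum over all meshes of $Q$ and omitting the $\chi$ terms in (4) for the first and last bins.

*The local limit.* Let $p$ be the Taylor polynomial of $f$ at $a$ of degree $k$. After rescaling $Q$ to $(0,1]$, these variables are the grid version of $\Phi(g_n,w_n)$ and $\Phi^-(g_n,w_n)$, where

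$$g_n(t)=\sqrt{n\ell}\,(f-p)(a+\ell t),\qquad w_n=\sqrt{n/\ell}\,(F_n-F)_Q .$$

At almost every $x$, the Lebesgue differentiation theorem gives $g_n\to T^{r+1/2}f^{(r)}(x)t^r/r!$ in $L^2$.

Also $w_n$ converges weakly, in the uniform norm, to $\sqrt{f(x)}\,W$, and the limits at two distinct points are independent. To see this, condition on the block counts, apply Donsker's theorem within the blocks, and apply the central limit theorem to the counts.

By Lemma 2, $Y_n(x)$ and $Y_n^-(x)$ converge in law to limits $Y(x)$ and $Y^-(x)$. If $f(x)f^{(r)}(x)\ne0$, these have the laws of

$$f(x)G(T\lambda(x))\quad\text{and}\quad f(x)G^-(T\lambda(x)),\qquad\lambda=\{2\beta_k(f^{(r)})^2/f\}^{1/(2r+1)}.$$

Otherwise set $\lambda(x)=0$. Both limits then have mean at most $rf(x)$. By Lemma 1, $EY/T$ and $EY^-/T$ are bounded by $(r+\frac12)(f\lambda+f)$ and tend to $\gamma f\lambda$. Since $\gamma\int f\lambda=\Lambda$, dominated convergence gives

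$$T^{-1}\int EY\to\Lambda,\qquad T^{-1}\int EY^-\to\Lambda\qquad(T\to\infty).\tag{10}$$

*The lower bound.* Any mesh of the line induces a mesh of $Q$. On its first and last pieces the estimate is a polynomial of degree at most $k$, so the error there is at least the squared bias. Hence

$$D_n\ge\{1+o(1)\}\,T^{-1}\int Y_n^-.$$

Fatou's lemma and (10) give $\liminf ED_n\ge\Lambda$.

*The upper bound.* Use the optimal grid mesh on each regular block and the mesh of Lemma 3 on the singular blocks. With $\mathcal O=\{x:\operatorname{dist}(x,\Sigma)>\delta/2\}$, we obtain

$$D_n'\le\{1+o(1)\}\,T^{-1}\int_{\mathcal O}Y_n+V_n,\qquad V_n\ge0,\quad EV_n\le\varepsilon(\delta)+o(1).\tag{11}$$

The variable $Y_n(x)$ is at most the cost of using $Q$ as a single bin. That cost converges in law, and by (4) its mean converges to the mean of the limit. So $Y_n(x)$ is uniformly integrable and $EY_n(x)\to EY(x)$.

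For $x\in\mathcal O$ and large $n$, $EY_n(x)$ is at most the average over $Q$ of the integrable function

$$(2T)^{2r+1}(f^{(r)})^2\,1\{\operatorname{dist}(\cdot,\Sigma)>\delta/4\}+r^2f .$$

These averages converge in $L^1$. Hence $\int_{\mathcal O}EY_n\to\int_{\mathcal O}EY$.

By the asymptotic independence at distinct points, $\int_{\mathcal O\cap[-M,M]}\min(Y_n,M)$ has variance tending to zero for each $M$. The rest of $\int_{\mathcal O}Y_n$ is nonnegative, and its limiting mean tends to zero as $M\to\infty$. Thus $\int_{\mathcal O}Y_n\to\int_{\mathcal O}EY$ in mean.

Now (10) and (11), with $\delta\to0$ and $T\to\infty$, give $E(D_n'-\Lambda)_+\to0$. Since $D_n\le D_n'$ and $\liminf ED_n\ge\Lambda$, both variables converge to $\Lambda$ in mean.

*Nonrandom meshes.* For $I\subset Q$, (4) gives

$$r\inf_Qf-\int_If^2\le nE\chi_{F_n-F}(I)\le r\sup_Qf .$$

The preceding argument, including Lemma 2, therefore applies to expected costs with $\chi(I)$ replaced by the constant $r$. Since $\frac12t^{2r+1}+r\ge(r+\frac12)t$, the analogues of $G(T)$ and $G^-(T)$ lie between $(r+\frac12)T-2r$ and $(r+\frac12)(T+1)$. So $\gamma$ is replaced by $r+\frac12$, which proves (6). $\square$

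**Proof of Theorem 2:** We first show that

$$E\|\tilde f-f\|^2=o(n^{-\alpha}).\tag{12}$$

Take $n$ so large that $\|f\|_\infty\le\log n$. Truncation then reduces the error of each candidate. Fix $T$ and $\delta$, and consider the candidate of order $k+1$ in Lemma 3.

On a regular block we may subtract any multiple of $x^r$ before applying Taylor's formula. The squared bias there is thus at most $|Q|^{2r}\int_Q(f^{(r)}-c_Q)^2$, where $c_Q$ is the average of $f^{(r)}$ on $Q$. The sum over regular blocks is $o(h_n^{2r})$. By (4), their total variance is at most $C/(nTh_n)$.

This candidate therefore has risk at most $\{C/T+\varepsilon(\delta)+o(1)\}n^{-\alpha}$. As $T$ and $1/\delta$ are arbitrarily large, the smallest candidate risk is $o(n^{-\alpha})$.

Condition on the first half of the sample, and let $g_*$ be the candidate nearest to $f$. Step 2 gives

$$\|\tilde f-f\|^2\le\|g_*-f\|^2+2\int(\tilde f-g_*)\,d(F_n'-F).$$

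For a candidate $g$, the function $u=g-g_*$ satisfies $|u|\le\log n$ and $\operatorname{Var}u(X_1)\le\|u\|^2\log n$. The number of candidates is $\exp\{O(\log^2n)\}$. By Bernstein's inequality, with probability at least $1-e^{-t}$, all candidates satisfy

$$2\int u\,d(F_n'-F)\le\tfrac14\|u\|^2+\frac{C(\log^2n+t)\log n}n .$$

It follows that $E\|\tilde f-f\|^2\le3E\|g_*-f\|^2+Cn^{-1}\log^3n$, which proves (12).

Finally, Step 3 and the triangle inequality give

$$D_n\le n^\alpha\,\mathrm{ISE}(\hat\pi)\le\big(\sqrt{D_n'}+2n^{\alpha/2}\|\tilde f-f\|\big)^2.$$

Both bounds tend to $\Lambda$ in mean. $\square$

**Proof of Theorem 3:** *Positivity.* Suppose that $G^-(1)=0$. Along minimizing meshes the largest bin length tends to zero. By (3), the interior $\chi$ terms then have lower limit at least $\chi((0,1])$, which is positive almost surely. Hence $G^-(1)>0$ almost surely, and $\gamma\ge EG^-(1)>0$.

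*The bound (7).* Split $(0,2t]$ at $(1-s)t$ or at $(1+s)t$, whichever gives the smaller sum of $\chi$ terms. The two choices have equal length terms.

A difference of projections of equal finite rank has nonzero eigenvalues in pairs $\pm\sigma_i$. Here $\sum\sigma_i^2=\tau_s:=\tau(4s/(1+s)^2)$ by Lemma 4(b). So the difference of the two sums of $\chi$ terms has the law of $2\sum\sigma_iU_iU_i'$, with independent standard normal $U_i,U_i'$. By Jensen's inequality,

$$E\Big|2\sum\sigma_iU_iU_i'\Big|=2\sqrt{2/\pi}\;E\Big(\sum\sigma_i^2U_i^2\Big)^{1/2}\ge\frac4\pi\sqrt{\tau_s}.$$

Therefore

$$EG(2t)\le2r-\frac2\pi\sqrt{\tau_s}+\tfrac12t^{2r+1}\{(1+s)^{2r+1}+(1-s)^{2r+1}\}.$$

Dividing by $2t$ and minimizing over $t$ gives (7). As $s\to0$ we have $\tau_s\sim4r^2s$, while the second bracket in (7) is $1+O(s^2)$. Hence $\rho_k<1$.

*Preparation for (8).* Since $A=\max_{v\ge0}(\sqrt\kappa\,\mu v^{1/4}-v)$, it suffices to prove that $r^{-1/3}(r-\gamma)\to A$. Put $Z(I)=\chi(I)-r$ and $Z(\pi)=\sum_{I\in\pi}Z(I)$. Lemma 5 applies to any finite family of the variables $Z(\pi)$. The corresponding Gaussian variables satisfy

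$$E(\Gamma_\pi-\Gamma_{\pi'})^2=2\|P_\pi-P_{\pi'}\|_{HS}^2 .$$

We use two standard inequalities (Adler and Taylor, 2007, Chapter 2).

- If centered Gaussian vectors $X,X'\in\mathbb R^M$ satisfy $E(X_a-X_b)^2\le E(X_a'-X_b')^2+\Delta$ for all $a,b$, then $E\max X_a\le E\max X_a'+\sqrt{\Delta\log M}$. For $\Delta=0$ this is the Sudakov–Fernique inequality. The general case follows by adding independent $N(0,\Delta/2)$ variables to $X'$.
- If all variances are at most $\sigma^2$, then $\max X_a$ exceeds its mean by $t$ with probability at most $e^{-t^2/2\sigma^2}$. This is the Borell–TIS inequality.

*Lower bound for $r-\gamma$.* Fix $N$, $v>0$ and a finite set $\mathcal Y$ of nondecreasing sequences $(y_1,\dots,y_N)$ in $[0,vN]$. Let $T=N+1-r^{-2/3}vN$, and consider the meshes of $(0,T]$ with interior edges $j-r^{-2/3}y_j$. Their bins have length at most $1$, so

$$\gamma T\le rT+r^{1/3}vN+T/2-E\max_{\mathcal Y}\{-Z(\pi)\}.$$

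By Lemma 5, Lemma 4(c) and the first Gaussian inequality applied in both directions,

$$r^{-1/3}E\max_{\mathcal Y}\{-Z(\pi)\}\to\sqrt\kappa\,E\max_{\mathcal Y}\sum_jB_j(y_j).$$

Let $\mathcal Y$ increase to a dense set. By scaling,

$$\liminf_{r\to\infty}r^{-1/3}(r-\gamma)\ge\frac{\sqrt\kappa\,v^{1/4}L_N-vN}{N+1}.$$

Letting $N\to\infty$ and maximizing over $v$ gives the lower limit $A$.

*Upper bound for $r-\gamma$: reduction to a grid.* Let $r$ be large, $T=r^5$ and $\ell=1+4r^{-1}\log r$. By scaling, $G(\ell T)$ has the law of

$$G'=\inf_\pi\sum_{I\in\pi}\{\tfrac12(\ell|I|)^{2r+1}+\chi(I)\},$$

where $\pi$ ranges over meshes of $(0,T]$. Lemma 1(b) gives $\gamma\ge EG'/(\ell T)-1$. So it is enough to show that

$$EG'/T\ge r-\{A+o(1)\}r^{1/3}.\tag{13}$$

Let $\mathcal G=(2r)^{-200}\mathbb Z$, and let $H$ be the Hölder constant of $W$ on $[0,T]$ with exponent $1/3$. Let $\Omega$ be the event that $H\le r^2$ and that $|Z(I)|\le r^{0.51}$ for all $I\subset(0,T]$ with end points in $\mathcal G$. Since $EH^2=CT^{1/3}$, Markov's inequality and the chi-squared tail bound give $P(\Omega^c)=O(r^{-2})$.

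On $\Omega$, bins of length $1/2$ show that $G'\le5r^6$. A bin of length at least $1-1/r$ costs at least $cr^8$. Hence a mesh with cost at most $G'+1$ has all its bins shorter than $1-1/r$. Take such a mesh and change it in three steps:

1. Repeatedly merge adjacent bins that are both shorter than $1/4$. This does not increase $\sum\chi(I)$, and it leaves at most $8T+1$ bins.
2. Absorb each bin shorter than $r^{-24}$ into a neighbor. Such a neighbor has length at least $1/4$.
3. Round the edges to $\mathcal G$.

If $I$ and $I'$ have lengths in $[t,1]$ and their corresponding end points differ by at most $d\le1$, then (2) gives

$$|\chi(I)-\chi(I')|\le Cr^4H^2d^{1/3}t^{-2}.$$

So each of the last two steps adds $O(1)$ per bin. We obtain a mesh $\pi$ with edges in $\mathcal G$ and bins of length at most $1$ such that, on $\Omega$,

$$G'\ge\sum_{I\in\pi}\chi(I)-CT=rT+\sum_{I\in\pi}\{r(1-|I|)+Z(I)\}-CT.\tag{14}$$

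*Upper bound for $r-\gamma$: groups of bins.* Divide $\pi$ into consecutive groups of $N=\lceil r^{2/5}\rceil$ bins. The leftover bins contribute at least $-Nr^{0.51}$ to the last sum in (14). Call $y=\sum(1-|I|)$ the *deficiency* of a group. A group with $y>\eta$ contributes at least $r^{0.95}-Nr^{0.51}>0$.

Every other group has length greater than $N-1$. At most one such group starts in each window $[i(N-1),(i+1)(N-1))$. Let $S_i$ be the maximum of $0$ and of $-Z(\pi')-ry$, taken over all groups $\pi'$ that start in window $i$ and have edges in $\mathcal G$, bin lengths at most $1$ and deficiency $y\le\eta$. Then

$$G'\ge rT-\sum_iS_i-CT\quad\text{on }\Omega.$$

The $S_i$ are nonnegative and identically distributed, and at most $T/(N-1)+1$ windows occur. Since $G'\ge0$, (13) will follow from

$$ES_0\le\{A+o(1)\}Nr^{1/3}.\tag{15}$$

There are $\exp\{O(N\log r)\}$ groups in the definition of $S_0$, and their projections have rank $rN$. By Lemma 5, with the zero projection included, replacing $Z$ by $\Gamma$ changes $ES_0$ by

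$$O(Nr^{1/4}\log^{3/4}r)=o(Nr^{1/3}).$$

Sort the groups into classes according to their two end points. Within a class the deficiency is fixed, say $y=vNr^{-2/3}$. The edges are $x_0+j-y_j$ with $0=y_0\le\dots\le y_N=y\le\eta$. Apply Lemma 4(c), the first Gaussian inequality and the bound $L_{N-1}\le\mu(N-1)$. For each class,

$$\begin{aligned}E\max(-\Gamma_{\pi'})-ry&\le\{1+o(1)\}\sqrt{\kappa r}\,\mu N^{3/4}y^{1/4}-ry+O(N\log^2r)\\&=Nr^{1/3}\big[\{1+o(1)\}\sqrt\kappa\,\mu v^{1/4}-v\big]+O(N\log^2r)\\&\le\{A+o(1)\}Nr^{1/3},\end{aligned}$$

uniformly over the classes.

There are $r^{O(1)}$ classes, and each $\Gamma_{\pi'}$ has variance $2rN$. By the Borell–TIS inequality, taking the maximum over the classes and over $0$ adds at most $C(rN\log r)^{1/2}$. This is $o(Nr^{1/3})$ because $2/5>1/3$. Thus (15) holds, and (8) follows. $\square$

The theorems have two immediate consequences.

**Corollary 1:** *Under Assumption A, every sequence of meshes $\pi_n$, even one chosen using both the sample and $f$, satisfies*

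$$\liminf_{n\to\infty}n^\alpha E\,\mathrm{ISE}(\pi_n)\ge\rho_kC_kJ(f).$$

*The rule $\hat\pi$ attains this bound.*

**Corollary 2:** *If Assumption A holds with $\theta=0$ and $R(f^{(r)})>0$, then*

$$\frac{E\,\mathrm{ISE}(\hat\pi)}{\mathrm{IMSE}^*}\to\rho_k\,\frac{J(f)}{R(f^{(r)})^{1/(2r+1)}}\le\rho_k<1.$$

The inequality for $J(f)$ is Hölder's inequality together with $\int f=1$.

## 4 Examples

For the exponential density, direct integration gives

$$\frac{J(f)}{R(f^{(r)})^{1/(2r+1)}}=\frac{2r+1}{2r+2}\,2^{1/(2r+1)}.$$

Table 1 combines this with (7) at $s=1/19$, where $4s/(1+s)^2=0.19$. The bounds use only two possible positions for every second edge, so they need not be close to $\rho_k$.

**Table 1.** Upper bounds for $\rho_k$ and for the limit in Corollary 2.

| $k$ | $\tau(0.19)$ | bound on $\rho_k$ | bound on the limit, exponential density |
|---|---|---|---|
| 1 | 0.5708 | 0.908 | 0.869 |
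| 2 | 0.8782 | 0.922 | 0.891 |
| 3 | 1.1235 | 0.935 | 0.909 |

The chi-squared density with three degrees of freedom shows a gain in the rate. It behaves like $\sqrt x$ at the origin and satisfies Assumption A with $\Sigma=\{0\}$ and $\theta>1-1/r$. So $\hat\pi$ achieves the rate $n^{-2r/(2r+1)}$.

Now take equal bins of small width $h$, with any origin. One of $(0,h/2]$ and $(h/2,h]$ lies inside a single bin, so by rescaling the squared bias is at least $ch^2$. By (4), the integrated variance is at least $1/(nh)-R(f)/n$. Nonrandom equal bins therefore cannot improve on the rate $n^{-2/3}$, whatever the fixed order $k$.

## 5 Discussion and Concluding Remarks

### 5.1 Discussion

#### 5.1.1 The role of the order

On an optimal nonrandom mesh, each bin carries noise with $r$ degrees of freedom. Theorem 3 says that, for large $r$, the best placement of the edges saves the equivalent of about $Ar^{1/3}$ of them. The index $1/4$ arises because $K(x)$ grows like $rx^{-1/2}$ near the end of a bin. The limits are taken in order: first $n\to\infty$ for fixed $k$, and then $k\to\infty$.

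#### 5.1.2 Comparison with other estimators

The optimality statement concerns polynomial histograms of a given order and holds for each fixed density. It is not a minimax statement. The pilot $\tilde f$ lies outside this class and has smaller order of error by (12). It serves only to place the edges, and the final estimate still matches the $k+1$ sample moments on every bin.

#### 5.1.3 Computation

The criterion in Step 3 is additive over bins and can be minimized by dynamic programming. The search in Steps 1 and 2 was designed for a short proof rather than for speed. Any pilot satisfying (12) may be used instead. The rule needs the individual observations, so it does not apply to data that have already been binned.

### 5.2 Concluding Remarks

Under Assumption A, the minimum IMSE of the local moment method of order $k\ge1$ over all bin intervals is $\{\rho_kC_kJ(f)+o(1)\}n^{-2r/(2r+1)}$, and it can be attained from the data. We have not found closed forms for $\rho_k$ or $\mu$. Lemma 1 does place $\gamma$ within $O(r^4T^{-1}\log T)$ of $EG(T)/T$, which gives a basis for numerical evaluation.
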